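# OPTIMAL COVERAGE ERROR OF EFFICIENT CONFIDENCE INTERVALS WITH A SHAPE-CONSTRAINED NUISANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

We determine how close to exact an efficient semiparametric confidence interval can be when the nuisance function is monotone and bounded. The setting is a conditionally parametric model with a smooth bounded log-likelihood, a smooth positive design density, a mean response that increases with the nuisance function, and a nonvanishing curvature. It includes the Cox model with current status data and a bounded covariate. A uniformly efficient one-sided interval with worst-case coverage error $O(a_n)$ exists if and only if $n^{5/6}a_n\to\infty$. For two-sided intervals the condition is $n^{5/3}a_n\to\infty$. We also show that no prior, Bartlett factor or bootstrap calibration that preserves the first-order behavior of the profile sampler can give it, uniformly over monotone baselines, the accuracy these devices have in parametric models. Sharp thresholds are obtained for shape constraints of every order. They differ from the thresholds for Sobolev classes with the same nuisance convergence rate.

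**1. Introduction.** Consider a semiparametric model indexed by a Euclidean parameter $\theta$ and a nuisance function $\eta$. The profile sampler of [13] combines the profile likelihood $pl_n(\theta)=\sup_\eta lik_n(\theta,\eta)$ with a prior on $\theta$, and reads confidence limits off the resulting posterior. The quadratic expansion of [15] makes these limits correct and efficient to first order. Our subject is the accuracy available to any limits that share this first-order behavior.

Cheng and Kosorok gave second-order results for the profile sampler, first for root-$n$ estimable nuisance parameters [5] and then for any nuisance rate $n^{-r}$ with $r>1/4$ [6]. Their approximation error is of order $M_n(r)=n^{-1/2}+n^{1/2-2r}$. This is $n^{-1/6}$ in their leading example, the Cox model with current status data [10]. Related bounds for penalized and fully Bayesian procedures appear in [7, 21]. All of these are upper bounds for particular methods.

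Three questions arise from [6]. First, the exact interval with which the credible set is compared there is built from the true parameter and the true efficient score. Can an exact interval be computed from the data? Second, Section 6 of [6] proposes reaching higher orders through Bartlett correction and objective priors. In regular parametric models these give coverage errors $O(n^{-2})$ for two-sided intervals [1] and $O(n^{-1})$ for one-sided intervals [20]. Do they carry over? Third, the accuracy in [6] is governed by $r$. Is the same true of the best possible accuracy?

For efficient intervals and worst-case coverage error, all three answers are negative. With a monotone nuisance function, and under the assumptions of Section 2, the threshold for uniformly efficient intervals is $n^{-5/6}$ in the one-sided case and $n^{-5/3}$ in the two-sided case. The threshold itself cannot be attained. Every rate that exceeds it by a factor tending to infinity can be attained. The lower bound applies to arbitrary, possibly randomized, efficient confidence sets. The upper bound comes from one pivot that serves all confidence levels.

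The exponent has a simple origin. A monotone function can rise in $n^{1/3}$ steps of height $n^{-1/3}$ that the data cannot locate. Each step can take place within a window of length $1/n$, where its shape cannot be resolved. The squared $L_2$ size of this unresolved part is $n^{1/3}n^{-2/3}n^{-1}=n^{-4/3}$. Through the curvature of the likelihood it acts as a bias, of size $n^{-5/6}$ in units of the standard error.

More generally, the constraint that the $s$th derivative be nonnegative gives the one-sided threshold $n^{3/2-2s-1/(2s+1)}$. A simpler case of the same proofs gives $n^{1/2-2s}$ for a Sobolev ball of order $s$. Both classes have $r=s/(2s+1)$.

| Nuisance class | $r$ | $M_n(r)$ | One-sided threshold | Two-sided threshold |
|---|---|---|---|---|
| Monotone | $1/3$ | $n^{-1/6}$ | $n^{-5/6}$ | $n^{-5/3}$ |
| Sobolev, order 1 | $1/3$ | $n^{-1/6}$ | $n^{-3/2}$ | $n^{-3}$ |
| Convex, bounded slope | $2/5$ | $n^{-3/10}$ | $n^{-27/10}$ | $n^{-27/5}$ |
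| Sobolev, order 2 | $2/5$ | $n^{-3/10}$ | $n^{-7/2}$ | $n^{-7}$ |

Worst-case coverage error was used as an optimality criterion by Hall and Jing [9] for a location parameter. Calonico, Cattaneo and Farrell [4] optimize it within a class of Wald intervals for local polynomial regression.

Our proofs use several known devices. Random-sign perturbations are standard in lower bounds for estimating functionals [2, 17] and for testing [11]. Unbiased estimation of Taylor polynomials underlies higher-order influence functions [14, 16], and is related to the higher-order orthogonalization of [3]. Removing estimated cumulants from a pivot goes back to Edgeworth inversion [8]. The main additional steps here are to hide the perturbations at random locations, to bound the resulting expansion of the coverage probability term by term, and to screen out the regions where a shape-constrained function is detectably rough.

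Section 2 gives the model, examples and assumptions. Section 3 expands the coverage probability along a least favorable family of mixtures. Section 4 states the main results, and Section 5 applies them to the examples. Section 6 lists open questions. The proofs are in the Appendix.

**2. Background and assumptions.** The observations $X_1,\ldots,X_n$ are i.i.d. The letters $c$ and $C$ denote positive constants that may change from line to line.

2.1. *The model and its least favorable direction.* Let $X=(U,V,Y)$, with $U\in[0,1]$, have density
$$
p_{\theta,\eta,g}(x)=g(u,v)\,f(y\mid v;\theta,\eta(u))
$$
relative to $du\,\mu_V(dv)\,\mu_Y(dy)$. Here $\mu_V$ is a probability measure and $\mu_Y$ is finite. The conditional density $f$ is known, the design density $g$ is unknown, and $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. Such models are called conditionally parametric [19]. The parameter of interest is the first coordinate $\theta_1$.

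Fix an integer $s\ge1$ and a number $M>1$. Let $D^s\eta$ be the distributional derivative on $(0,1)$. The nuisance class $\mathcal H$ is one of
$$
\begin{aligned}
\mathcal M_s&=\{\eta:\ D^s\eta\ge0,\ \ \|\eta\|_{\mathcal H}:=\|\eta\|_\infty+(D^s\eta)(0,1)\le M\},\\
\mathcal W_s&=\{\eta:\ \|\eta\|_{\mathcal H}:=\|\eta\|_\infty+\|D^s\eta\|_{L_2}\le M\}.
\end{aligned}
$$
Thus $\mathcal M_1$ consists of nondecreasing functions and $\mathcal M_2$ of convex functions. We use right-continuous versions and give $\mathcal H$ the $L_1$ metric, in which it is complete.

Write $\vartheta=(\theta,a)$ and $\ell(x;\vartheta)=\log f(y\mid v;\vartheta)$. Let $\dot\ell=(\dot\ell_\theta^T,\dot\ell_a)^T$ be the gradient in $\vartheta$. Unless an argument is shown, it is evaluated at $\vartheta(u)=(\theta,\eta(u))$. Put
$$
J(u)=E(\dot\ell\dot\ell^T\mid U=u),\qquad h=J_{\theta a}/J_{aa},\qquad \tilde\ell=\dot\ell_\theta-h(U)\dot\ell_a,
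$$
$$
I(u)=E(\tilde\ell\tilde\ell^T\mid U=u),\qquad \tilde I=EI(U).
$$
As in [6], we call $h$ the least favorable direction, $\tilde\ell$ the efficient score and $\tilde I$ the efficient information. Finally, let
$$
\sigma^2=(\tilde I^{-1})_{11},\qquad \psi=\sigma^{-1}(\tilde I^{-1}\tilde\ell)_1,\qquad S_n=n^{-1/2}\sum_{i=1}^n\psi(X_i).
$$
All of these quantities depend on the underlying distribution $P$.

2.2. *Examples.* These are the two examples of [6] whose nuisance parameters converge more slowly than root-$n$.

2.2.1. *The Cox model with current status data.* Here $U$ is the examination time, rescaled to $[0,1]$, and $Y$ indicates that the event has occurred by time $U$. The covariate $V$ is scalar, and $\mu_V$ is nondegenerate with bounded support. With $\Lambda$ the cumulative baseline hazard and $\eta=\log\Lambda\in\mathcal M_1$,
$$
P(Y=1\mid U,V)=1-\exp\{-e^{\theta V+\eta(U)}\}.
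$$

2.2.2. *The partly linear normal model with current status data.* Here $V=(V_1,V_2)$ consists of a scalar covariate and a censoring variable, and
$$
P(Y=1\mid U,V)=\Phi(\theta V_1+\eta(U)-V_2).
$$
We take $\mu_V$ to be the product of a nondegenerate law with bounded support and a uniform law on an interval. In [6] the class is essentially $\mathcal W_2$, with a centering condition on $\eta$ that we do not impose.

2.3. *Assumptions.*

*Regularity assumptions*:

A1. The map $\vartheta\mapsto\ell(x;\vartheta)$ is infinitely differentiable on $\mathbb R^{d+1}$. On compact sets, it and each of its derivatives are bounded uniformly in $x$.

A2. The parametric model $f(y\mid v;\vartheta)\mu_V(dv)\mu_Y(dy)$, $\vartheta\in\Theta\times[-M,M]$, is identifiable and has nonsingular Fisher information.

A3. The design ranges over the class $\mathcal G$ of densities $g\ge1/M$ whose derivatives in $u$ of orders $0,\ldots,s$ are continuous in $u$ and bounded by $M$.

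A4. If $\mathcal H=\mathcal M_s$, there is a bounded function $T$ such that $\partial_a\int T(y)f(y\mid v;\theta,a)\mu_Y(dy)\ge c$ for all $v$ and all $(\theta,a)\in\Theta\times[-M,M]$.

The model $\mathcal P$ is indexed by $\Theta\times\mathcal H\times\mathcal G$. Under A1–A3, the eigenvalues of $J(u)$ and $I(u)$ are bounded away from zero and infinity, and $\psi$ is bounded, uniformly over $\mathcal P$.

The lower bounds need one more condition. Define the curvature
$$
\gamma(u)=E\Big(\psi\,\frac{\partial_a^2f}{f}\ \Big|\ U=u\Big).
$$
Changing $\eta$ by a small function $k$ changes the mean of the fixed function $\psi$ by about $\frac12E\{\gamma(U)k^2(U)\}$.

*Curvature assumption*:

B. For some $\theta\in\Theta$, $g\in\mathcal G$ and continuous $\eta_*\in\mathcal H$, the function $\gamma$ is not identically zero.

Whenever B is assumed, we fix this $\theta$ and $g$ and index distributions by $\eta$. Within $\mathcal H$, convergence to $\eta_*$ in $L_1$ implies uniform convergence on compact subsets of $(0,1)$, by monotonicity or equicontinuity. We may therefore fix an interval $Q\subset(0,1)$, a constant $c_0>0$ and an open neighborhood $\mathcal O\subset\mathcal H$ of $\eta_*$ such that
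$$
\gamma\text{ has constant sign and }|\gamma|\ge c_0\text{ on }Q,\quad\text{for all }\eta\in\mathcal O. \tag{1}
$$

Call $\eta_0\in\mathcal H$ *regular* if, for some $\lambda\in(0,1]$, we have $\|\eta_0\|_{\mathcal H}+\lambda<M$ and, when $\mathcal H=\mathcal M_s$, also $D^s\eta_0\ge\lambda\,du$. Regular points are dense: shrink any $\eta$ slightly and add a small positive multiple of $u^s$.

2.4. *Efficiency and coverage error.* Fix $\alpha\in(0,1)$. The index $q=1$ refers to one-sided intervals and $q=2$ to two-sided intervals. With $z_\alpha=\Phi^{-1}(\alpha)$, put
$$
A_1=(-\infty,z_{1-\alpha}],\qquad A_2=[-z_{1-\alpha/2},z_{1-\alpha/2}].
$$
For a possibly randomized confidence set $C_n$, define
$$
\mathrm{err}_n(P)=|P(\theta_1\in C_n)-(1-\alpha)|,\qquad
\mathrm{dis}_n(P)=P\big(\{\theta_1\in C_n\}\,\triangle\,\{S_n\in A_q\}\big).
$$
We say that $C_n$ is *efficient* at $P$ if $\mathrm{dis}_n(P)\to0$. Uniform efficiency and efficiency along a sequence $P_n$ are defined in the same way. Some such requirement is needed, because a set that equals $\mathbb R$ with probability $1-\alpha$ and is otherwise empty has exact coverage.

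Wherever Theorems 2 and 3 of [6] apply, they show that the quantile intervals of the profile sampler are efficient. For $d=1$ the same holds for the profile likelihood ratio interval. Efficiency at $P$ survives any change of $o_P(n^{-1/2})$ in the endpoints or of $o_P(1)$ in the critical value.

The relevant rates are
$$
\rho_n=\begin{cases}n^{3/2-2s-1/(2s+1)},&\mathcal H=\mathcal M_s,\\ n^{1/2-2s},&\mathcal H=\mathcal W_s,\end{cases}
\qquad
\rho_n'=\begin{cases}n^{3/2-2s-2/(4s+1)},&\mathcal H=\mathcal M_s,\\ n^{1/2-2s},&\mathcal H=\mathcal W_s.\end{cases}
$$

**3. Asymptotic expansion of the coverage probability.** Fix a regular $\eta_0\in\mathcal O$, with its constant $\lambda$, and an integer $m\ge1$. Take
$$
K=\lceil n^{1/(2s+1)}\rceil\ \text{ or }\ K=\lceil n^{2/(4s+1)}\rceil\quad\text{for }\mathcal M_s,\qquad K=\lceil n/m\rceil\quad\text{for }\mathcal W_s. \tag{2}
$$
Divide $Q$ into $K$ cells $D_j$ of length $b$. Divide each cell into $\lceil n/(mK)\rceil$ windows of length $\delta$. Then $n\delta\to m|Q|$, and for large $n$,
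$$
nb^{2s+1}\le1,\qquad \sqrt n\,b^{2s}=o(1). \tag{3}
$$

We first move part of the mass of $D^s\eta_0$ into one window of each cell. For a window $W\subset D_j$, let $\Pi_W$ be the $L_2(D_j)$ projection of $(b/\delta)1_W$ on the polynomials of degree less than $s$. The Legendre expansion gives $|\Pi_W|\le\sum_{i<s}(2i+1)=s^2$. Let $v_W$ be the $s$-fold integral, starting at $0$, of
$$
\lambda s^{-2}\{(b/\delta)1_W-\Pi_W1_{D_j}\}.
$$
The moments of this function of orders $0,\ldots,s-1$ vanish. Hence $v_W$ is supported in $D_j$, and $|v_W|\le Cb^s$.

Next we perturb inside the window. Fix a nonzero smooth function $w$ supported in $(0,1)$, with $|w|\le1$ and $|w^{(s)}|\le1$. Let $w_W$ be $w$ with its argument rescaled to $W$. For a choice $t=(t_j)$ of one window in each cell, and for $\xi\in\{-1,0,1\}^K$, set
$$
\eta_{t,\xi}=\eta_0+\sum_{j=1}^K(v_{t_j}+\varepsilon\xi_jw_{t_j}),\qquad \varepsilon=\lambda s^{-2}b\,\delta^{s-1}.
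$$
Then $\|\eta_{t,\xi}-\eta_0\|_\infty\le Cb^s$.

These functions belong to $\mathcal H$ for large $n$. For $\mathcal M_s$, the measure $D^s\eta_{t,\xi}$ is nonnegative and has the same total mass as $D^s\eta_0$. For $\mathcal W_s$ each cell has a single window, so $v_W=0$ and the $s$th derivative changes by at most $\lambda$.

For $0\le\pi\le1$, draw all the $t_j$ and $\xi_j$ independently. Let $t_j$ be uniform, and let $\xi_j$ equal $1,-1,0$ with probabilities $\pi/2,\pi/2,1-\pi$. Let $\bar P_\pi$ be the resulting law of the sample. Write $S_n^0$ for $S_n$ computed at $\eta_0$, and put
$$
\tau_n=\sqrt n\,K\delta\varepsilon^2,\qquad
\Delta_n=\bar P_0\big(\{\theta_1\in C_n\}\,\triangle\,\{S_n^0\in A_q\}\big).
$$

THEOREM 1. *Assume A1–A3 and B. For any confidence sets $C_n$, the coverage probability is a polynomial $\bar P_\pi(\theta_1\in C_n)=\sum_{l=0}^KG_{nl}\pi^l$ whose coefficients satisfy, for large $n$,*
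$$
|G_{nl}|\le(C_m\tau_n)^l,\qquad |G_{nq}|\ge\{c_1-C_m\Delta_n^{1/2}-o(1)\}\tau_n^q .
$$
*Consequently,*
$$
\max_{t,\xi}\mathrm{err}_n(\eta_{t,\xi})\ge\tfrac18\{c_1-C_m\Delta_n^{1/2}-o(1)\}\tau_n^q . \tag{4}
$$
*The constants $c_1>0$ and $C_m$ do not depend on $\eta_0$, $\lambda$ or the confidence sets, and $c_1$ does not depend on $m$.*

REMARK 1. Hiding the windows is essential. Take $s=1$ and $K\sim n^{1/3}$. If $t$ were known, the linear term of the likelihood ratio would have norm of order $n^{-1/2}$. A negligible modification of $C_n$ could then cancel the coverage shift of order $n^{-5/6}$. Averaging over $t$ reduces that norm to the order $n^{-5/6}$, so cancellation costs a fixed amount of efficiency.

**4. Main results and implications.** The first result gives the lower bound under three forms of efficiency.

THEOREM 2. *Assume A1–A3 and B, and let $q\in\{1,2\}$.*

(i) *Suppose that, for some regular $\eta_0\in\mathcal O$, $C_n$ is efficient along every sequence $\eta_n\in\mathcal H$ with $\|\eta_n-\eta_0\|_\infty=O(n^{-s/(2s+1)})$. Then*
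$$
\rho_n^{-q}\sup_{\eta\in\mathcal O}\mathrm{err}_n(\eta)\to\infty .
$$
*If the hypothesis holds for a set of regular points that is dense in $\mathcal O$, then $\limsup_n\rho_n^{-q}\mathrm{err}_n(\eta)=\infty$ for every $\eta$ in a dense $G_\delta$ subset of $\mathcal O$.*

(ii) *If $C_n$ is efficient at each $\eta\in\mathcal O$, with no uniformity assumed, then $\liminf_n\rho_n^{-q}\sup_{\mathcal O}\mathrm{err}_n>0$.*

(iii) *If $C_n$ is efficient at a single regular $\eta_0\in\mathcal O$, then $(\rho_n')^{-q}\sup_{\mathcal O}\mathrm{err}_n\to\infty$.*

REMARK 2. These bounds hold even if the design density is known. For uniformly efficient sets, the last assertion of (i) shows that the rate $\rho_n^q$ also fails at fixed distributions. The bounds do not exclude conservative intervals, but such intervals must overcover by the stated amounts.

The second result shows that $\rho_n^q$ is the correct order.

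THEOREM 3. *Assume A1–A4, and let $\omega_n\to\infty$. There are randomized statistics $\tilde\theta_n\in\mathbb R$ and $\hat\sigma_n>0$ such that $Z_n=\sqrt n(\tilde\theta_n-\theta_1)/\hat\sigma_n$ has the following properties, uniformly over $P\in\mathcal P$:*
$$
Z_n=S_n+o_P(1),\qquad \hat\sigma_n=\sigma+o_P(1), \tag{5}
$$
$$
\sup_A|P(Z_n\in A)-\Phi(A)|=O(\omega_n\rho_n),\qquad
\sup_{A=-A}|P(Z_n\in A)-\Phi(A)|=O(\omega_n\rho_n^2). \tag{6}
$$
*Here $A$ ranges over Borel sets and $\Phi(A)$ is its standard normal probability. If $A$ is restricted to intervals, the statistics can be chosen nonrandomized.*

Apply Theorem 3 to $C_n=\{x:\sqrt n(\tilde\theta_n-x)/\hat\sigma_n\in A_q\}$. Together with Theorem 2(i), this characterizes the attainable rates.

COROLLARY 1. *Assume A1–A4 and B, and let $a_n>0$. There exist $q$-sided intervals that are uniformly efficient over $\mathcal P$ and satisfy $\sup_{\mathcal P}\mathrm{err}_n=O(a_n)$ if and only if $a_n/\rho_n^q\to\infty$.*

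REMARK 3. By (5), the quantiles of $N(\tilde\theta_n,\hat\sigma_n^2/n)$ are within $o_P(n^{-1/2})$ of those of the posterior profile distribution of $\theta_1$ wherever the results of [6] apply. Theorem 3 thus supplies a rate-optimal recalibration of the profile sampler. It is an existence result, and we make no claim about its behavior at moderate sample sizes.

**5. Examples.** It remains to check the assumptions.

LEMMA 1. *Both models of Section 2.2 satisfy A1, A2 and A4. In the Cox model, $\gamma$ vanishes nowhere if $\theta\ne0$. The same is true in the partly linear model if $\theta\ne0$ and $g\equiv1$.*

In the rest of this section the design ranges over $\mathcal G$ and $\Theta$ contains a nonzero value. Then B holds in both models.

5.1. *The Cox model with current status data.* Here $\rho_n=n^{-5/6}$ and $\rho'_n=n^{-9/10}$. Corollary 1 and Theorem 2(iii) give the following.

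COROLLARY 2. *In the model of Section 2.2.1, uniformly efficient $q$-sided intervals with worst-case coverage error $O(a_n)$ exist if and only if $n^{5q/6}a_n\to\infty$. Moreover, if $C_n$ is efficient at even one distribution with $\theta\ne0$ and $\log\Lambda$ continuous and regular, then $n^{9q/10}\sup_{\mathcal P}\mathrm{err}_n\to\infty$.*

The second assertion needs only the pointwise first-order behavior established in [6]. It covers every prior, Bartlett factor or bootstrap calibration that preserves this behavior at one such distribution. None of them yields an exact interval. None yields worst-case error $O(n^{-1})$ in the one-sided case or $O(n^{-2})$ in the two-sided case.

5.2. *The partly linear normal model with current status data.* For $\mathcal W_2$, the thresholds in Corollary 1 are $n^{-7/2}$ and $n^{-7}$. Uniform accuracy far beyond the classical orders is therefore possible in this example, although exactness is not. For the convex class $\mathcal M_2$, which has the same nuisance rate, the thresholds are $n^{-27/10}$ and $n^{-27/5}$.

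**6. Future work.** A practical procedure approaching $n^{-5/6}$ would be valuable. Our construction suggests discarding observations near the steepest parts of the estimated baseline. We do not know whether $\rho_n'$ is sharp for $\mathcal M_s$ when efficiency is required at only one point. It is also open what the thresholds become when each observation involves several values of $\eta$, as in general interval censoring.

## APPENDIX

PROOF OF THEOREM 1. Write $P_t$ for the distribution at $\eta_{t,0}$, and also for its $n$-fold product. In this proof $\psi$ and $\gamma$ are computed at $\eta_0$. Note that $\tau_n\to0$ and $\varepsilon\le b^s$.

For a window $W\subset D_j$, let $f_W$ be the conditional density of $Y$ on $\{U\in D_j\}$ when $t_j=W$ and $\xi_j=0$. For general $\xi_j$, this density is $f_W(1+\xi_jR_W^-+\xi_j^2R_W^+)$, where
$$
|R_W^-|\le C\varepsilon1_W(U),\qquad |R_W^+|\le C\varepsilon^21_W(U).
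$$
Both $R_W^\pm$ have conditional mean zero under $f_W$. Define
$$
L_W=\prod_{U_i\in D_j}f_W(X_i),\qquad
T_W=\frac12\sum_{\pm}\prod_{U_i\in W}\{1\pm R_W^-(X_i)+R_W^+(X_i)\}-1,\qquad
\bar T_j=\frac{\operatorname{ave}_WL_WT_W}{\operatorname{ave}_WL_W},
$$
where the averages run over the windows of $D_j$. The likelihood and the prior both factor over cells, so
$$
\frac{d\bar P_\pi}{d\bar P_0}=\prod_{j=1}^K(1+\pi\bar T_j)=\sum_{l=0}^K\pi^le_l,\qquad e_l=\sum_{|\mathcal J|=l}\ \prod_{j\in\mathcal J}\bar T_j. \tag{7}
$$
We need two lemmas.

LEMMA 1.1. *For large $n$ and all $l\ge1$, $\|e_l\|_{L_2(\bar P_0)}\le(C_m\tau_n)^l$.*

PROOF. Fix $j$ and condition on all the $(U_i,V_i)$. Let $N_j$ and $N_W$ count the observations in $D_j$ and in $W$. Jensen's inequality for $x\mapsto1/x$ bounds the conditional second moment of $\bar T_j$ by
$$
\operatorname{ave}_{W,W',W''}\int T_WT_{W'}\frac{L_WL_{W'}}{L_{W''}}\,d\mu_Y^{N_j}. \tag{8}
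$$
The measure with density $L_WL_{W'}/L_{W''}$ is a product measure. Each factor has mass
$$
1+\int\frac{(f_W-f_{W''})(f_{W'}-f_{W''})}{f_{W''}}\,d\mu_Y=1+O(b^{2s}).
$$
After normalization, each factor has density $1+O(b^s)$ relative to $f_W$, and also relative to $f_{W'}$. Let $E^*$ denote expectation under the normalized product. Then $|E^*R_W^-(X_i)|\le C\varepsilon b^s$ and $|E^*R_W^+(X_i)|\le C\varepsilon^2b^s$, and likewise for $W'$.

The variable $T_W$ is a sum of at most $3^{N_W}$ products over distinct observations. Each product contains a factor $R_W^+$ or at least two factors $R_W^-$. Hence
$$
|T_W|\le C\varepsilon^23^{N_W},\qquad |E^*T_W|\le C\varepsilon^2b^s3^{N_W}.
$$
The case $W=W'$ has weight $\delta/b$ in (8), and there we use the first bound. If $W\ne W'$, then $T_W$ and $T_{W'}$ are independent under $E^*$, and we use the second. By (3),
$$
E\big\{(1+Cb^{2s})^{N_j}3^{N_W+N_{W'}}\big\}\le(1+Cb^{2s+1}+C\delta)^n\le C_m .
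$$
Also $b^{2s}\le1/(nb)\le C\delta/b$. It follows that
$$
\sum_j\bar P_0\bar T_j^2\le C_mK\varepsilon^4(\delta/b+b^{2s})\le C_mK^2\delta\varepsilon^4\le C_m\tau_n^2. \tag{9}
$$

Now condition only on the cells to which the observations belong. The $\bar T_j$ are then independent with mean zero. The conditional variance $V_j(N_j)$ of $\bar T_j$ is the $\chi^2$ divergence between the laws of $N_j$ observations from $D_j$ under the mixtures with $\pi=1$ and $\pi=0$. By the data processing inequality, it is nondecreasing in $N_j$.

Multinomial counts are negatively associated [12]. In particular, $E\prod_jV_j(N_j)\le\prod_jEV_j(N_j)$ for nonnegative nondecreasing functions $V_j$. Therefore
$$
\bar P_0e_l^2=\sum_{|\mathcal J|=l}E\prod_{j\in\mathcal J}V_j(N_j)\le\Big(\sum_j\bar P_0\bar T_j^2\Big)^l ,
$$
and (9) completes the proof. □

LEMMA 1.2. *The statistic $S_n^0$ is asymptotically standard normal under $P_t$, uniformly in $t$. Moreover,*
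$$
\liminf_n\tau_n^{-q}\big|\bar P_0\{1_{A_q}(S_n^0)e_q\}\big|\ge c_1>0,
$$
*where $c_1$ does not depend on $m$, $\eta_0$ or $\lambda$.*

PROOF. At $\eta_0$ we have $E(\psi\dot\ell_a\mid U)=0$. Taylor's formula therefore gives $P_t\psi=O(b^{2s})=o(n^{-1/2})$. Also $P_t\psi^2\to1$. For fixed real $x$, the number $\chi=P_te^{ix\psi/\sqrt n}$ thus satisfies $\chi^n\to e^{-x^2/2}$ uniformly in $t$. This proves the first assertion.

Let $\nabla_j$ map a function $F$ of $\xi_j$ to $\{F(1)+F(-1)\}/2-F(0)$. Put
$$
\zeta_j(\xi_j)=P_t\big\{(\xi_jR^-_{t_j}+\xi_j^2R^+_{t_j})(e^{ix\psi/\sqrt n}-1)\big\},\qquad y_j=\sqrt n\,P_t(R^+_{t_j}\psi).
$$
Then $\zeta_j(0)=0$, $|\zeta_j|\le C\varepsilon\delta/\sqrt n$, and $n\nabla_j\zeta_j=ixy_j+O(\varepsilon^2\delta)$. Another Taylor expansion gives
$$
y_j=\tfrac12\sqrt n\,\varepsilon^2\big[E\{w_{t_j}^2(U)\gamma(U)\}+O(b^s\delta)\big].
$$
By (1), all the $y_j$ have one sign and satisfy $c\tau_n/K\le|y_j|\le C\tau_n/K$ for large $n$. The constants do not depend on $m$, $\eta_0$ or $\lambda$.

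For a set $\mathcal J$ of $q$ cells,
$$
P_t\Big(e^{ixS_n^0}\prod_{j\in\mathcal J}T_{t_j}\Big)=\Big(\prod_{j\in\mathcal J}\nabla_j\Big)\Big(\chi+\sum_{j\in\mathcal J}\zeta_j(\xi_j)\Big)^n .
$$
Expand the power by the multinomial theorem. Terms that omit some $\zeta_j$ are annihilated. Since $|\chi|\le1$, higher powers of $\zeta_j$ are controlled by
$$
\sum_{k\ge2}\frac{n^k\max|\zeta_j|^k}{k!}=O(n\varepsilon^2\delta^2)=o(\tau_n/K).
$$
Hence the expectation equals $(ix)^qe^{-x^2/2}\prod_{j\in\mathcal J}y_j+o\{(\tau_n/K)^q\}$, uniformly in $t$ and $\mathcal J$. Summing over $\mathcal J$ and averaging over $t$ gives
$$
\tau_n^{-q}\bar P_0(e^{ixS_n^0}e_q)=k_n(ix)^qe^{-x^2/2}+o(1),
$$
where $k_n$ does not depend on $x$ and $c\le|k_n|\le C$.

Let $N$ be standard normal, $H_1(z)=z$ and $H_2(z)=z^2-1$. Since $E\{e^{ixN}H_q(N)\}=(ix)^qe^{-x^2/2}$, we have shown that
$$
\tau_n^{-q}\bar P_0\{F(S_n^0)e_q\}=k_nE\{F(N)H_q(N)\}+o(1) \tag{10}
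$$
for every finite linear combination $F$ of complex exponentials. These functions are dense in $L_2(\Phi)$. For each of them, $\bar P_0|(1_{A_q}-F)(S_n^0)|^2\to E|(1_{A_q}-F)(N)|^2$. Lemma 1.1 and the Cauchy–Schwarz inequality therefore extend (10) to $F=1_{A_q}$.

With $\varphi$ the normal density, the expectation on the right of (10) is then $-\varphi(z_{1-\alpha})$ for $q=1$ and $-2z_{1-\alpha/2}\varphi(z_{1-\alpha/2})$ for $q=2$. Neither is zero. □

We return to Theorem 1. Let $\phi_n\in[0,1]$ be the conditional probability, given the data, that $\theta_1\in C_n$. By (7), $G_{nl}=\bar P_0(\phi_ne_l)$. Also $\|\phi_n-1_{A_q}(S_n^0)\|_{L_2(\bar P_0)}\le\Delta_n^{1/2}$. The two lemmas now give both bounds on the coefficients.

Write $G(\pi)$ for the coverage polynomial. Then
$$
G(1)-G(0)=G_{n1}+O(\tau_n^2),\qquad G(1)-2G(\tfrac12)+G(0)=\tfrac12G_{n2}+O(\tau_n^3).
$$
Each $G(\pi)$ is within $\max_{t,\xi}\mathrm{err}_n(\eta_{t,\xi})$ of $1-\alpha$. This proves (4). □

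PROOF OF THEOREM 2. We have $\tau_n=\lambda^2s^{-4}|Q|^2\sqrt n\,\delta^{2s-1}/K$. For large $n$, this is at least $c\lambda^2m\rho_n$ for the first and third choices in (2), and at least $c\lambda^2m\rho_n'$ for the second.

Under $P_t$, the difference between $S_n^0$ and the version of $S_n$ computed at $\eta_{t,0}$ has mean $O(\sqrt n\,b^{2s})$ and variance $O(b^{2s})$. With Lemma 1.2, this gives
$$
\Delta_n\le\max_t\mathrm{dis}_n(\eta_{t,0})+o(1). \tag{11}
$$
Every neighborhood of $\eta_0$ contains all the $\eta_{t,\xi}$ for large $n$. In parts (i) and (ii) we use the first or third choice of $K$.

(i) By (11), $\Delta_n\to0$. For any neighborhood $\mathcal O'$ of $\eta_0$, (4) gives $\liminf\rho_n^{-q}\sup_{\mathcal O'}\mathrm{err}_n\ge c(\lambda^2m)^q$. Since $m$ is arbitrary, the limit is infinite.

The total variation distance between the laws of the sample at $\eta$ and $\eta'$ is at most $Cn\|\eta-\eta'\|_{L_1}$. Hence $\mathrm{err}_n$ is continuous, and the sets
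$$
\{\eta\in\mathcal O:\mathrm{err}_n(\eta)\le k\rho_n^q\text{ for all }n\},\qquad k=1,2,\ldots,
$$
are relatively closed. Under the density hypothesis they have empty interior, by the preceding paragraph. Baire's theorem gives the second assertion.

(ii) Take $m=1$, and choose $\kappa>0$ with $C_m(3\kappa)^{1/2}\le c_1/2$. Let $F:\mathbb R\to[0,1]$ be Lipschitz and equal to $1_{A_q}$ outside at most two intervals of total normal probability $\kappa/2$. The function $d_n(\eta)=P_\eta|\phi_n-F(S_n)|$ is continuous in $\eta$. By the Berry–Esseen theorem, $\sup_\eta|d_n-\mathrm{dis}_n|\le\kappa$ for large $n$.

The relatively closed sets $\{\eta\in\mathcal O:d_n(\eta)\le2\kappa\text{ for all }n\ge k\}$ cover $\mathcal O$. By Baire's theorem, one of them contains a nonempty open set. Choose a regular $\eta_0$ in that open set. Then (11) gives $\limsup\Delta_n\le3\kappa$, and (4) proves (ii).

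(iii) It suffices to show that $\Delta_n\to0$ for each $m$, and then to argue as in (i). For $\mathcal W_s$ this is immediate, because $\bar P_0$ is the law of the sample at $\eta_0$.

For $\mathcal M_s$, use the second choice in (2). Let $p_0$ and $p_t$ be the densities at $\eta_0$ and $\eta_{t,0}$. For independent $t$ and $t'$, the variables
$$
x_j=\int_{\{u\in D_j\}}\frac{(p_t-p_0)(p_{t'}-p_0)}{p_0}
$$
are independent and bounded by $Cb^{2s+1}$. The average of $(b/\delta)1_W$ over the windows of $D_j$ is $1_{D_j}$, so the average of $v_W$ is zero. Thus the average of $p_t-p_0$ is $O(b^{2s})$, and $Ex_j\le Cb^{4s+1}$. By Hoeffding's lemma, the second moment at $\eta_0$ of the likelihood ratio of $\bar P_0$ is
$$
E\Big(1+\sum_jx_j\Big)^n\le\prod_jEe^{nx_j}\le\exp(Cnb^{4s}+Cn^2b^{4s+1})\le C .
$$
Hence $\Delta_n\le C\,\mathrm{dis}_n(\eta_0)^{1/2}\to0$. □

PROOF OF THEOREM 3. We estimate $\theta$ with very small bias in many short strata and average these estimates. We then add a small noise that makes the average normal to high order.

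All bounds are uniform over $\mathcal P$. An event has *overwhelming probability* if its complement has probability $O(n^{-k})$ for every $k$. If any step of the construction is undefined, set $(\tilde\theta_n,\hat\sigma_n)=(0,1)$. The letters $m,K,b,\delta$ are now redefined.

Choose integers $m=m_n\to\infty$ with $m\le\log n$ and $m^{8s}\le\omega_n$ for large $n$. The first $n_0=\lfloor n/m\rfloor$ observations form a pilot sample. Divide $[0,1)$ into $K=\lceil n^{1/(2s+1)}\rceil$ half-open cells of length $b=1/K$. Divide each cell into $\lceil n/(m^2K)\rceil$ strata $B_j$ of equal length $\delta\sim m^2/n$.

Put $\nu=D^s\eta$. In both classes, the derivatives of $\eta$ of order less than $s$ are uniformly bounded. If $G(u,a)$ has bounded continuous derivatives up to order $s$, then, as measures,
$$
|D^sG(\cdot,\eta)|\le C(|\nu|+du),\qquad\text{and}\qquad D^sG(\cdot,\eta)\ge c\nu-C\,du\ \text{ if }\nu\ge0,\ \partial_aG\ge c. \tag{12}
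$$
For $s=1$ this follows by comparing increments. For $s\ge2$, the derivative of order $s-1$ is $\partial_aG(\cdot,\eta)\eta^{(s-1)}$ plus a Lipschitz function, and one more differentiation gives (12).

*Screening.* For $\mathcal W_s$, keep every cell. For $\mathcal M_s$, discard the two end cells and fix a smooth $\chi$ with $1_{[0,1]}\le\chi\le1_{[-1/2,3/2]}$. For any other cell $D=[u_D,u_D+b)$, put
$$
\chi_D(u)=\chi\Big(\frac{u-u_D}b\Big),\qquad \hat\nu_D=\frac{(-1)^s}{n_0}\sum_{i\le n_0}T(Y_i)\chi_D^{(s)}(U_i).
$$
Keep $D$ and its strata if $\hat\nu_D\le mb$.

LEMMA 3.1. *With overwhelming probability, $\eta$ oscillates by at most $Cb^{1/2}$ on each kept cell, and the discarded cells have total length at most $C/m$. Moreover,*
$$
\sum_j|\nu|(B_j)^2\,P(B_j\text{ is kept})^{1/2}\le\begin{cases}Cmb,&\mathcal H=\mathcal M_s,\\ C\delta,&\mathcal H=\mathcal W_s.\end{cases} \tag{13}
$$

PROOF. For $\mathcal W_s$, the claims follow from the Cauchy–Schwarz inequality and the bounds on the lower derivatives.

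For $\mathcal M_s$, let $G(u,a)=\int T(y)f(y\mid v;\theta,a)g(u,v)\,d\mu_Yd\mu_V$. Integration by parts gives $E\hat\nu_D=\int\chi_D\,D^sG(\cdot,\eta)$. Let $D^+$ be the union of $D$ and its two neighbors. By A4 and (12),
$$
c\nu(D)-Cb\le E\hat\nu_D\le C\nu(D^+)+Cb .
$$
The summands of $\hat\nu_D$ are bounded by $Cb^{-s}$ and have second moment at most $Cb^{1-2s}$. Also $n_0b^{2s+1}\ge c/m$. If $\nu(D)$ exceeds a sufficiently large multiple of $mb$, Bernstein's inequality yields
$$
P(D\text{ is kept})\le2\exp\{-c\nu(D)^2/(mb^2)\}.
$$
So, with overwhelming probability, every kept cell has $\nu(D)\le b^{1/2}$. This gives the oscillation bound for $s=1$. For $s\ge2$ that bound holds because $\eta$ is Lipschitz.

The same inequality gives $\nu(D)P(D\text{ is kept})^{1/2}\le Cmb$ for every cell. Since $\sum_{B_j\subset D}\nu(B_j)^2\le\nu(D)^2$ and $\sum_D\nu(D)\le M$, we obtain (13).

At most $CK/m$ cells have $E\hat\nu_D>mb/2$. To treat the others, temporarily replace the number of summands in $\hat\nu_D$ by a Poisson variable with mean $n_0$. By Chebyshev's inequality, each of these cells is then discarded with probability at most $C/m$. The decisions are independent within each residue class of the cell index modulo 3. By Hoeffding's inequality, more than $CK/m$ cells are discarded with probability at most $3\exp(-cK/m^2)$. Conditioning the Poisson variable to equal $n_0$ multiplies this bound by at most $C\sqrt n$. □

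*Pilot estimates.* For each kept cell $D$, let $\hat\vartheta_D$ maximize $\sum_{i\le n_0,\,U_i\in D}\ell(X_i;\vartheta)$ over $\Theta\times[-M,M]$. Let $\hat J_D$ be the average of $\dot\ell\dot\ell^T(X_i;\hat\vartheta_D)$ over the same observations.

LEMMA 3.2. *There is $c_s>0$ such that, with $\epsilon_n=n^{-c_s}$ and with overwhelming probability,*
$$
|\hat\vartheta_D-\vartheta(u)|+|\hat J_D-J(u)|\le\epsilon_n\quad\text{for all kept }D\text{ and all }u\in D.
$$

PROOF. By Lemma 3.1, it suffices to treat the nonrandom collection of cells on which $\eta$ oscillates by at most $Cb^{1/2}$. Each contains at least $n^{1/2}$ pilot observations with overwhelming probability. Apply Hoeffding's inequality on a grid of mesh $1/n$. With overwhelming probability, the cell averages of $\ell$ and $\dot\ell\dot\ell^T$ are within $n^{-1/5}$ of their conditional means given $U\in D$, uniformly in $\vartheta$.

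These means are within $Cb^{1/2}$ of the conditional means given $U=u$, for each $u\in D$. By A1–A3 and compactness,
$$
E\{\ell(X;\vartheta(u))-\ell(X;\vartheta)\mid U=u\}\ge c|\vartheta-\vartheta(u)|^2 .
$$
Thus $|\hat\vartheta_D-\vartheta(u)|^2\le C(n^{-1/5}+b^{1/2})$. Both claims follow for a small enough $c_s\in(0,1/10)$. □

*Estimation within a stratum.* Fix an integer $L\ge16s+4$ with $c_sL\ge4s$. For a stratum $B_j$ in a kept cell $D$, let $P_j$ be the law of $X$ given $U\in B_j$. Let $\hat I_j$ be the Schur complement of $(\hat J_D)_{aa}$ in $\hat J_D$, and put
$$
\varrho_j=\delta^{s-1}\{|\nu|(B_j)+\delta\}.
$$

LEMMA 3.3. *There is an estimator $\hat\theta$, based on the pilot sample and a batch of $m$ independent observations from $P_j$, with the following properties. Given a pilot sample in the events of Lemmas 3.1 and 3.2,*
$$
|E\hat\theta-\theta|\le C(\varrho_j^2+n^{-4s}),\qquad \|\hat\theta-E\hat\theta\|_{L_p}\le C_pm^{-1/2}\ \text{ for all }p<\infty, \tag{14}
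$$
$$
\Big\|\hat I_j(\hat\theta-E\hat\theta)-\frac1m\sum_{\rm batch}\tilde\ell(X_i)\Big\|_{L_2}\le\frac Cm. \tag{15}
$$

PROOF. Let $e(u)\in\mathbb R^s$ list the Legendre polynomials of degree less than $s$, orthonormal for the uniform law on $B_j$, with the constant first. Define the matrix $\Psi(u)$ by $\Psi(u)(\theta',\beta)=(\theta',\beta^Te(u))$. Put
$$
\hat H=\frac1\delta\int_{B_j}\Psi^T\hat J_D\Psi\,du,\qquad
\mathcal T(z;x)=z+\hat H^{-1}\Psi(u)^T\dot\ell\big(x;\hat\vartheta_D+\Psi(u)z\big),
$$
and $\mathcal T(z)=P_j\mathcal T(z;\cdot)$. Under $P_j$, the density of $U$ is $\delta^{-1}\{1+O(\delta)\}$. Lemma 3.2 therefore gives $|\mathcal T(0)|\le C\epsilon_n$ and $|\mathcal T'(z)|\le C(\epsilon_n+|z|)$. So $\mathcal T$ is a contraction of a ball of radius $O(\epsilon_n)$, with Lipschitz constant $O(\epsilon_n)$. Let $z^*$ be its fixed point, and let $\theta^*$ be the $\theta$-part of $\hat\vartheta_D+\Psi z^*$.

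We first bound $\theta^*-\theta$. Write $k(u)=\hat\vartheta_D+\Psi(u)z^*-\vartheta(u)$, and use supremum norms on $B_j$. Then $\|k\|=O(\epsilon_n)$. The fixed point equation and Taylor's formula give
$$
P_j\{y(U)^TJ(U)k(U)\}=O(\|y\|\,\|k\|^2)\quad\text{for every function }y=\Psi z. \tag{16}
$$
By (12) and Taylor's formula, $\eta$ and $h$ are each within $C\varrho_j$, on $B_j$, of a polynomial of degree less than $s$. In particular, $k=y+O(\varrho_j)$ for some $y=\Psi z$. Equivalence of norms on polynomials gives $P_j(y^TJy)\ge c\|y\|^2$. Then (16) yields $\|y\|\le C(\varrho_j+\epsilon_n\|k\|)$, and so $\|k\|\le C\varrho_j$.

Next let $h^*$ be the polynomial approximation to $h$. Apply (16) with $y^T$ equal to each row of $(\mathrm{Id},-h^*)$. Since $(\mathrm{Id},-h(u))J(u)=(I(u),0)$, we get $P_jI(U)(\theta^*-\theta)=O(\varrho_j^2)$. Thus
$$
|\theta^*-\theta|\le C\varrho_j^2. \tag{17}
$$

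We now estimate $z^*$. Let $\mathcal Z(x)$ be the vector of Taylor coefficients of $\mathcal T(\cdot;x)$ at zero, up to order $L$. It is bounded and observable. Put $\mu=P_j\mathcal Z$, and let $\mathcal T_\mu$ be the polynomial map with coefficients $\mu$. Set $z_0=0$ and $z_{l+1}=\mathcal T_\mu(z_l)$. Then $z_L=\Gamma(\mu)$ for a polynomial $\Gamma$ that does not depend on $n$.

By induction, $z_l=O(\epsilon_n)$ and $|z_{l+1}-z^*|\le C\epsilon_n|z_l-z^*|+C\epsilon_n^{L+1}$. Hence $|\Gamma(\mu)-z^*|\le Cn^{-4s}$. Differentiating the recursion, and using $\mathcal T_\mu'(z_l)=O(\epsilon_n)$, gives
$$
\Gamma'(\mu)\dot\mu=\dot\mu_0+O(\epsilon_n|\dot\mu|), \tag{18}
$$
where $\dot\mu_0$ is the block of constant coefficients.

Replace each monomial of $\Gamma$ by the average of the corresponding product of coordinates of $\mathcal Z$ over distinct observations of the batch. This gives an unbiased U-statistic $\hat\Gamma$ of fixed degree with a bounded kernel. Let $\hat\theta$ be the $\theta$-part of $\hat\vartheta_D+\Psi\hat\Gamma$. The bias bound in (14) follows from (17).

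For such U-statistics, Hoeffding's inequality and decomposition ([18], Chapter 5) give the moment bound in (14) and
$$
\hat\Gamma-\Gamma(\mu)=\frac1m\sum_{\rm batch}\Gamma'(\mu)\{\mathcal Z(X_i)-\mu\}+O_{L_2}(1/m).
$$
The matrix $\hat H$ is block diagonal, with leading block $\hat J_D$. Hence the $\theta$-part of $\mathcal T(0;x)$ is the $\theta$-part of $\hat J_D^{-1}\dot\ell(x;\hat\vartheta_D)$, which equals $\hat I_j^{-1}\tilde\ell(x)+O(\epsilon_n)$. Since $P_j\tilde\ell=0$, (18) gives (15). □

*Combining the strata.* Let $\mathcal F$ be generated by the pilot sample and the stratum labels of the remaining observations. Suppose that $N_j$ of the latter fall in $B_j$. In each kept stratum, cut them in index order into batches of size $m$. Reserve $L(L+1)$ batches, and call the other $n_j=\{\lfloor N_j/m\rfloor-L(L+1)\}_+$ batches *used*. Strata with $n_j=0$ are ignored. Given $\mathcal F$, the batch estimators $\hat\theta_{jk}$ are independent, and they are identically distributed within each stratum.

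There is an event $\mathcal E\in\mathcal F$ of overwhelming probability on which the following hold:

- the events of Lemmas 3.1 and 3.2 occur;
- $\max_jn_j\le\log^3n$;
- all but $Cn/m$ observations are used.

Indeed, $EN_j\le Cm^2$, batching loses at most $Cm/\delta$ observations, and the discarded cells have total length at most $C/m$.

Indexing the used batches by $k\le n_j$, define
$$
\bar I=\frac mn\sum_jn_j\hat I_j,\qquad x_{jk}=\frac m{\sqrt n}(\bar I^{-1}\hat I_j\hat\theta_{jk})_1,\qquad \bar\theta=\frac1{\sqrt n}\sum_j\sum_{k\le n_j}x_{jk}.
$$
The variables $x_{jk}$ are defined in the same way for reserved batches. On $\mathcal E$, write $\sqrt n(\bar\theta-\theta_1)=\bar S+\beta_n$, where $\beta_n$ is the conditional mean given $\mathcal F$.

On $\mathcal E$ the eigenvalues of $\bar I$ are bounded away from zero and infinity. So (14) gives
$$
|\beta_n|\le Cn^{-1/2}\sum_{j\text{ kept}}N_j\varrho_j^2+Cn^{1/2-4s}.
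$$
The counts $N_j$ are independent of the pilot sample, and $\|N_j\|_{L_2}\le Cn\delta$. By Minkowski's inequality and (13),
$$
\|\beta_n1_{\mathcal E}\|_{L_2}\le C\sqrt n\,\delta^{2s-1}\Big\{\sum_j|\nu|(B_j)^2P(B_j\text{ is kept})^{1/2}+\delta\Big\}+Cn^{1/2-4s}\le Cm^{4s}\rho_n. \tag{19}
$$

The remainders in (15) are centered and conditionally independent. Hence, conditionally on $\mathcal F$ and on $\mathcal E$,
$$
\bar S=\Big(\bar I^{-1}n^{-1/2}\sum_{\rm used}\tilde\ell(X_i)\Big)_1+O_{L_2}(m^{-1/2}),\qquad
\operatorname{Var}(\bar S\mid\mathcal F)=(\bar I^{-1})_{11}+O(m^{-1/2}). \tag{20}
$$
Also $\bar I=n^{-1}\sum_{\rm used}I(U_i)+O(\epsilon_n)=\tilde I+o_P(1)$. The pilot observations contribute variance $O(1/m)$ to $n^{-1/2}\sum_i\tilde\ell(X_i)$. On $\mathcal E$ so do the other unused observations, whose scores are centered given $\mathcal F$. Therefore
$$
\bar S=\sigma S_n+o_P(1),\qquad \operatorname{Var}(\bar S\mid\mathcal F)=\sigma^2+o_P(1). \tag{21}
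$$

*Normalization.* Condition on $\mathcal F$ and work on $\mathcal E$. The centered $x_{jk}$ have $L_p$ norms at most $C_p(m/n)^{1/2}$. Let $\kappa_l$ be the $l$th cumulant of $\bar S$. By (20), $c\le\kappa_2\le C$. For $3\le l\le L$ we have $|\kappa_l|\le C(m/n)^{1/2}$.

Split the reserved batches of each stratum into groups $i=0,\ldots,L$, each of size $L$. For $2\le l\le L$, Fisher's $k$-statistic of order $l$ is a translation-invariant homogeneous polynomial of degree $l$ that is unbiased for the $l$th cumulant. Compute it from the $x_{jk}$ in group $i$, multiply by $n_j$, and sum over $j$. This gives unbiased estimators $\hat\kappa_l^{(i)}$ of $\kappa_l$. They are independent across $i$ and independent of $\bar S$. By the Marcinkiewicz–Zygmund inequality,
$$
\|\hat\kappa_l^{(i)}-\kappa_l\|_{L_p}\le C_p\Big(\sum_jn_j^2\Big)^{1/2}\frac mn\le C_pn^{-1/2}\log^2n. \tag{22}
$$

Set $\hat\sigma_n^2=\hat\kappa_2^{(0)}+\log^{-2}n$, and define the polynomials
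$$
\hat p_i(z)=\frac{\hat\kappa_2^{(0)}z^2}2-\sum_{l=2}^L\frac{\hat\kappa_l^{(i)}z^l}{l!},\qquad
\hat{\mathcal Q}(z)=1+\sum_{l=1}^L\frac{\hat p_1(z)\cdots\hat p_l(z)}{l!}.
$$
Let $\varphi_*$ be the $N(0,\log^{-2}n)$ density, and put $\hat k=\hat{\mathcal Q}(-d/dy)\varphi_*$. This function integrates to one. Using an independent uniform variable and the quantile transform, draw $N^*$ from the density proportional to its positive part $\hat k_+$. Define
$$
\tilde\theta_n=\bar\theta+n^{-1/2}N^*.
$$
Let $\mathcal F'$ be generated by $\mathcal F$ and group $0$. By (22), the event $\mathcal E'=\mathcal E\cap\{|\hat\kappa_2^{(0)}-\kappa_2|\le n^{-1/3}\}$ has overwhelming probability.

LEMMA 3.4. *On $\mathcal E'$, the conditional law of $\bar S+N^*$ given $\mathcal F'$ is within $O(n^{-4s})$ of $N(0,\hat\sigma_n^2)$ in total variation. Moreover, $N^*=o_P(1)$.*

PROOF. All expectations are conditional on $\mathcal F'$. By (22), the coefficients of $\hat{\mathcal Q}-1$ have $L_p$ norms $O(n^{-1/3})$ for every $p$. For $|y|\le1$, each ratio $\varphi_*^{(l)}(y)/\varphi_*(y)$ is bounded by a power of $\log n$. Thus $\hat k>0$ on $[-1,1]$ with overwhelming probability.

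The integral of $|\varphi_*^{(l)}|$ outside $[-1,1]$ is $O(e^{-c\log^2n})$. Using the Cauchy–Schwarz inequality on the exceptional event, we obtain $E\int\hat k_-=O(n^{-4s})$. Replacing $\hat k$ by its normalized positive part changes it by at most $2\int\hat k_-$ in $L_1$. Since also $E\|\hat k-\varphi_*\|_{L_1}\to0$, we have $N^*=o_P(1)$.

Let $p=E\hat p_1$. The variables $\bar S$ and $N^*$ are conditionally independent. So the density of $\bar S+N^*$ is within $O(n^{-4s})$, in $L_1$, of a function $k^*$ with Fourier transform
$$
E(e^{ix\bar S})\,\exp\Big(-\frac{x^2}{2\log^2n}\Big)\sum_{l=0}^L\frac{p(ix)^l}{l!}. \tag{23}
$$

For $|x|\le\log^2n$ and large $n$, we have $|p(ix)|\le n^{-1/4}$. Expanding the logarithms of the characteristic functions of the summands of $\bar S$ gives
$$
\log Ee^{ix\bar S}=\sum_{l=2}^L\frac{\kappa_l(ix)^l}{l!}+O\big\{(m/n)^{(L-1)/2}|x|^{L+1}\big\}
=-\frac{\hat\kappa_2^{(0)}x^2}2-p(ix)+O(n^{-L/4}).
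$$
In this range, (23) therefore equals $e^{-\hat\sigma_n^2x^2/2}\{1+O(n^{-L/4})\}$. Outside this range, both (23) and $e^{-\hat\sigma_n^2x^2/2}$ have absolute integral $O(e^{-c\log^2n})$.

By Fourier inversion, $k^*$ is uniformly within $O(n^{-L/4}\log^2n)$ of the $N(0,\hat\sigma_n^2)$ density. The total variation distance in the lemma is the integral of the positive part of this normal density minus the density of $\bar S+N^*$. Split that integral at $|y|=\log n$, and use $\hat\sigma_n\le C$ and $L\ge16s+4$. □

We can now finish the proof of Theorem 3. Assertion (5) follows from (19), (21), (22) and $N^*=o_P(1)$.

On $\mathcal E'$ we have $\hat\sigma_n\ge c$. By Lemma 3.4, the conditional law of $Z_n$ is within $O(n^{-4s})$ of $N(\beta_n/\hat\sigma_n,1)$. Shifting a standard normal law by $\beta$ changes the probability of any set by at most $|\beta|$. For a symmetric set the probability is an even function of $\beta$ with a uniformly bounded second derivative, so the change is at most $C\beta^2$. Taking expectations and using (19), we bound the two errors in (6) by $Cm^{4s}\rho_n$ and $Cm^{8s}\rho_n^2$. Since $m^{8s}\le\omega_n$, this proves (6).

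To remove the randomization, set aside $n_1=\lceil\sqrt n\rceil$ observations at the start. The ranks of their $U$-values form a uniform random permutation. They therefore yield a variable that is uniform on the midpoints of $n_1!$ equal subintervals of $(0,1)$. Use it in the quantile transform that defines $N^*$. This transform is monotone, so the conditional probability that $N^*$ lies in any interval changes by at most $2/n_1!$. Hence (5) remains valid, and so does (6) for intervals. □

PROOF OF LEMMA 1. Both models have the form $P(Y=1\mid U,V)=F(\iota)$. In the Cox model, $\iota=\theta V_1+\eta(U)$ with $V_1=V$. In the partly linear model, $\iota=\theta V_1+\eta(U)-V_2$. In each case $F$ is smooth, $0<F<1$ and $F'>0$. This gives A1, and A4 with $T(y)=y$. Since $V_1$ is nondegenerate, it also gives A2.

We have $\dot\ell_\theta=V_1\dot\ell_a$ and $\partial_a^2f/f=(F''/F')(\iota)\,\dot\ell_a$. Also $E(\dot\ell_a^2\mid U,V)=\Omega(\iota)$, where $\Omega=F'^2/\{F(1-F)\}$. Hence $\gamma(u)$ is a positive multiple of the covariance of $V_1$ and $(F''/F')(\iota)$ under the law of $V$ given $U=u$, reweighted by $\Omega(\iota)$.

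In the Cox model, $(F''/F')(\iota)=1-e^\iota$. This is strictly monotone in $V_1$ when $\theta\ne0$, so the covariance is nonzero.

In the partly linear model, $(F''/F')(\iota)=-\iota$. When $g\equiv1$, the reweighted conditional mean of $\iota$ given $V_1$ is the $\Omega$-weighted mean of an interval of fixed length translated by $\theta V_1$. This mean is strictly increasing in $\theta V_1$. The covariance is again nonzero when $\theta\ne0$. □

## REFERENCES

[1] Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* **75** 374–378.

[2] Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

[3] Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

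[4] Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). Coverage error optimal confidence intervals for local polynomial regression. arXiv:1808.01398.

[5] Cheng, G. and Kosorok, M. R. (2008). Higher order semiparametric frequentist inference with the profile sampler. *Ann. Statist.* **36** 1786–1818.

[6] Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Ann. Statist.* **36** 1819–1853.

[7] Cheng, G. and Kosorok, M. R. (2009). The penalized profile sampler. *J. Multivariate Anal.* **100** 345–362.

[8] Hall, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* **11** 569–576.

[9] Hall, P. and Jing, B.-Y. (1995). Uniform coverage bounds for confidence intervals and Berry–Esseen theorems for Edgeworth expansion. *Ann. Statist.* **23** 363–375.

[10] Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* **24** 540–568.

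[11] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[12] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

[13] Lee, B. L., Kosorok, M. R. and Fine, J. P. (2005). The profile sampler. *J. Amer. Statist. Assoc.* **100** 960–969.

[14] Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[15] Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* **95** 449–465.

[16] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS.

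[17] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3** 1305–1321.

[18] Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics.* Wiley, New York.

[19] Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* **20** 1768–1802.

[20] Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. Ser. B* **25** 318–329.

[21] Yang, Y., Cheng, G. and Dunson, D. B. (2015). Semiparametric Bernstein–von Mises theorem: Second order studies. arXiv:1503.04493.
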